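# Private Vector Quantization to a Fraction of a Bit: The Optimality of Random Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many bits are needed to send an unbiased, $\epsilon$-locally private estimate of a unit vector in $\mathbb R^d$ with variance $V$? We answer this question in high dimension to a fraction of one bit per vector. Our necessary and sufficient conditions coincide when bandwidth is the dominant constraint, and also when the number of bits per coordinate grows. They never differ by more than $1/20$ bit of communication together with $0.035$ in $\epsilon$. The converse rests on a Poisson domination theorem valid for every spherical codebook. In particular, as $d,M\to\infty$, any $M$ equal caps of total measure $\lambda$ cover at most $1-e^{-\lambda}+o(1)$ of the sphere, which is what random caps cover. This closes two classical gaps. Above the critical rate, Shannon's random code for the Gaussian channel has error probability within a factor $1+o(1)$ of the best equal-energy code. Zador's upper bound on the quantization constant is exact up to a factor $1+o(1/d)$.

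## 1 Introduction and Motivation

A client in private federated learning must describe a gradient by a short message that reveals little about it. When the description is unbiased, its variance governs the convergence of the learning algorithm. The basic quantity is therefore the least variance attainable with $M=2^b$ messages under $\epsilon$-local differential privacy (LDP).

One line of work designs structured quantizers. It includes vqSGD [1], SQKR [2] and the recent SSTQ [3], as well as TurboQuant [4] in the non-private case. Their guarantees are compared with lower bounds up to constant factors in the error [2, 5].

A second line removes the bandwidth limit. PrivUnit [6] is then optimal [7], and its output can be compressed with little loss [8, 9].

A third line asks for the exact optimum under both constraints. Isik, Chen, Özgür, Weissman and No [10] propose a randomly rotated simplex and prove that a "$k$-closest" encoder is optimal for that codebook. They leave open whether a different codebook can do better.

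The obstacle is older than privacy. The standard converse treats one message at a time and replaces its decision region by a spherical cap. It would be tight if caps tiled the sphere. Random caps overlap, and the overlap costs a constant number of bits. The same gap appears in Shannon's bounds for the Gaussian channel [11] and in Zador's bounds for quantization [12]. We prove that in high dimension no codebook avoids this overlap.

To state the result, let $p$ be the measure of the cap $\{x:\langle x,v\rangle\ge(1+V)^{-1/2}\}$. The trade-off is decided by two numbers:
$$\lambda=Mp,\qquad \theta=\frac dV\,Me^{-\epsilon}.$$
The first measures bandwidth, and the second measures how tight the privacy constraint is.

**Table 1.** Asymptotic conditions for attaining variance $V$. The first two rows express the classical arguments in these coordinates. The functions $B^\pm$ are defined in (2), and $\gamma$ is Euler's constant.

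| Argument | Type | Condition | Without privacy |
|---|---|---|---|
| One cap per message | necessary | $\log\lambda\ge-1$ | $\log\lambda\ge-1$ |
| Optimality of PrivUnit | necessary | $\log\lambda\ge\log\theta$ | vacuous |
| **Theorem 3.1(ii)** | necessary | $\log\lambda\ge B^-(\theta)$ | $\log\lambda\ge-\gamma$ |
| **Theorem 3.1(i)** | sufficient | $\log\lambda> B^+(\theta)$ | $\log\lambda>-\gamma$ |

### 1.1 Our Contributions

- **The trade-off to a fraction of a bit.** Theorem 3.1 applies at every rate, from a slowly growing number of bits per vector to many bits per coordinate. Its converse covers all unbiased protocols, including fully interactive ones.
- **Poisson domination.** Theorem 4.1 compares the codewords near a random point with a mixed Poisson process. It gives the sharp bound for partial coverings of the sphere and of Euclidean space.
- **The simplex code.** No codebook with a $k$-closest encoder improves on the random one by a constant number of bits. There are parameters with $M<d$ at which all such schemes, including that of [10], lose a constant number of bits to an encoder with unequal weights (Theorem 3.4).
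- **The gaps of Shannon and Zador.** In both problems the random-coding bound is the correct one (Theorems 5.1 and 5.2).

### 1.2 Distinctions from Prior Converses

Our converse uses the joint law of the inner products between the input and the codewords. A small random displacement of the input changes these scores by jointly Gaussian amounts. Positive correlations among the changes only increase overlap. Negative correlations can reduce it, but two negatively correlated Gaussians are rarely both large. We can therefore replace a small part of the displacement by independent noise, one variable per codeword, at negligible cost. That small part is enough to make the leading scores conditionally Poisson.

## 2 Related Work and Mathematical Preliminaries

### 2.1 Related Work

**Partial coverings.** Erdős, Few and Rogers [13] studied how much of high-dimensional space can be covered by equal balls of density one, and showed that a constant fraction stays uncovered. Hoehner and Kur [14] study whether the random value $1-e^{-1}$ is optimal on the sphere, and establish this for antipodal families of $e^{o(\sqrt d)}$ caps. Mulgund's work on the weak simplex conjecture [15] gives a sharp comparison for maxima of Gaussian vectors. We use neither result. For exponentially many codewords, the fluctuation of a Gaussian vector's length swamps the effect we measure. Privacy also requires control of weighted counts, beyond the maximum.

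**Finite blocklength.** Above the critical rate, Shannon's cone-packing and random-coding bounds differ by a constant factor [11]. At fixed error probability, the logarithm of the optimal code size is known up to an additive constant [16, 17]; see [18] for discrete channels. To our knowledge these constant gaps had not been closed.

**Tools.** The interpolation we use is due to Plackett [19] and Slepian [20]. Its use for rare Gaussian exceedances goes back to Berman [21], who assumes weak correlations. The principle that invariance under independent increments forces a mixed Poisson structure is due to Liggett [22] and to Ruzmaikina and Aizenman [23]. Arguin and Aizenman [24] treat correlated increments. The symmetrization in Proposition 2.2 follows [7, 10].

### 2.2 Mathematical Preliminaries

Logarithms are natural. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\psi$ for the digamma function. Thus $\psi(1)=-\gamma$ and $\psi(k+1)=\psi(k)+1/k$. A random input $x$ is always uniform on $\mathbb S^{d-1}$.

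**Definition 2.1 (Private quantizer).** A channel $Q$ from $\mathbb S^{d-1}$ to $[M]$ is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. The value $\epsilon=\infty$ imposes no constraint. A quantizer uses shared randomness to select such a channel and a decoder $[M]\to\mathbb R^d$. Let $V^*=V^*(d,M,\epsilon)$ be the infimum of $\sup_x\mathbb E\|\hat x-x\|^2$ over quantizers with $\mathbb E[\hat x\mid x]=x$ for all $x$.

Private-coin schemes such as SSTQ are special cases. Define
$$C^*=\sup_Q\ \mathbb E\,\big\|\mathbb E[x\mid Y]\big\|^2,$$
where $Y$ is the output of an $\epsilon$-LDP channel $Q$ with $M$ outputs.

**Proposition 2.2 (Reduction to one channel).** We have $V^*=1/C^*-1$. Moreover, consider $n$ clients in a fully interactive protocol in which each sends at most $b$ bits in total and the transcript is $\epsilon$-private for each client. With $M=2^b$, the optimal worst-case mean squared error of an unbiased estimate of their average is $V^*/n$.

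For $s\in(0,1)$ and a unit vector $v$, put
$$p=\Pr(\langle x,v\rangle>s),\qquad \Lambda=\frac{ds^2}{1-s^2},\qquad \xi=\Lambda\Big(\frac{\langle x,v\rangle}s-1\Big).\tag{1}$$
We call $\xi$ the *score* of $v$. Note that $\mathbb E\xi=-\Lambda$. When $d\to\infty$, the central limit theorem shows that $p\to0$ if and only if $\Lambda\to\infty$.

**Lemma 2.3 (Small caps).** As $d,\Lambda\to\infty$,
$$p=(1+o(1))\frac{(1-s^2)^{(d-1)/2}}{s\sqrt{2\pi d}}.$$
The density of $\xi$ at $z$ is $(1+o(1))pe^{-z}$, uniformly on bounded intervals. It is at most $2pe^{-z/2}$ for $z\ge0$, and at least $p/2$ for $-\Lambda\le z\le0$.

Both statements are proved in Appendix A.

## 3 The Optimal Trade-off

**The mechanism.** All our upper bounds use the following scheme. With equal weights $\omega_y=1/k$, it is the $k$-closest scheme of [10].

> **Algorithm 1 (Weighted nearest codewords).**
> *Public:* unit vectors $v_1,\dots,v_M$, rotated by a common Haar rotation, and weights $\omega_y>0$ with total $W\ge1$.
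> 1. The client sorts the codewords by decreasing $\langle x,v_y\rangle$.
> 2. It distributes one unit of mass greedily in this order, giving codeword $y$ an amount $f_y\le\omega_y$.
> 3. It sends $Y=y$ with probability $\dfrac{\omega_y+(e^\epsilon-1)f_y}{W+e^\epsilon-1}$, read as $f_y$ when $\epsilon=\infty$.
> 4. The server returns $\hat x=v_Y/m$, where $m=\mathbb E\langle x,v_Y\rangle$.

The numerator in step 3 lies in $[\omega_y,e^\epsilon\omega_y]$, so the scheme is $\epsilon$-LDP. By rotation invariance it is unbiased, with variance $1/m^2-1$ at every input.

**Theoretical guarantees.** For a target variance $V$, take $s=(1+V)^{-1/2}$ in (1), so that $\Lambda=d/V$. With $k$ ranging over the positive integers, define
$$B^+(\theta)=\min_k\Big\{\psi(k+1)-1+\frac\theta k\Big\},\qquad
B^-(\theta)=\sup_{\mu>0}\min_k\Big\{\psi(k+1)+\log\Big(\mu+\frac\theta k\Big)-\mu\Big\}.\tag{2}$$

**Theorem 3.1 (Privacy–communication–accuracy trade-off).** Let $d\to\infty$, and let $V,M,\epsilon$ depend on $d$ so that
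$$\frac dV\to\infty,\qquad Mp\to\lambda\in(0,\infty),\qquad \frac dV Me^{-\epsilon}\to\theta\in[0,\infty).$$
The following hold for all large $d$.

(i) If $\log\lambda>B^+(\theta)$, then $V^*<V$. Independent uniform codewords with equal weights suffice.

(ii) If $\log\lambda<B^-(\theta)$, then $V^*>V$.

(iii) If $V\to0$ and $\log\lambda>B^-(\theta)$, then $V^*<V$.

The condition $d/V\to\infty$ says only that the number of bits tends to infinity.

**Lemma 3.2 (The two thresholds).** We have $B^-(\theta)=B^+(\theta)$ on each interval
$$I_k=\Big[k(k-1)(e^{1/k}-1),\ k(k+1)(1-e^{-1/(k+1)})\Big],\qquad k\ge1.$$
For every $\theta\ge0$,
$$0\le B^+(\theta)-B^-(\theta)\le e^{1/4}-\tfrac54<\tfrac1{20}\log2 .$$

On $I_1=[0,\,0.786\ldots]$ the exact threshold is $\log\lambda=\theta-\gamma$. In general, whatever variance any quantizer attains, a random codebook attains once $M$ and $e^\epsilon$ are multiplied by $2^{1/20}$. Taking $\theta=0$ and using Lemma 2.3 gives an explicit formula.

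**Corollary 3.3 (Quantization without privacy).** As $d\to\infty$ and $d/V\to\infty$, the least number of messages that attains variance $V$ satisfies
$$\log M=\frac d2\log\Big(1+\frac1V\Big)+\frac12\log\frac{2\pi dV}{(1+V)^2}-\gamma+o(1).$$

Between the intervals $I_k$, equal weights can be suboptimal even at low rates.

**Theorem 3.4 ($k$-closest schemes).** Work in the setting of Theorem 3.1.

(i) If $\log\lambda<B^+(\theta)$, then for large $d$ Algorithm 1 with equal weights has variance greater than $V$, whatever the codebook.

(ii) There is an absolute constant $c_0>0$ with the following property. If $V\to\infty$, $\theta=1$ and $\log\lambda>B^+(1)-c_0$, then $V^*<V$ for large $d$.

The regime $V\to\infty$ contains the regime $M<d$ of the simplex code. That code is therefore not optimal in general. The proofs for this section are in Appendix C.

## 4 Poisson Domination for Spherical Codebooks

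**Theorem 4.1 (Poisson domination).** Fix $K,T>1$ and $\eta>0$, and let $d$ and $\Lambda$ be sufficiently large in terms of these. Let $v_1,\dots,v_M$ be any unit vectors with $Mp\le K$, and let $\xi_i$ be their scores. There are nonnegative random variables $a_1,\dots,a_M$ with $\mathbb Ea_i\le p$ such that, for all $t\in[1/T,T]$ and all weights $\omega_i\ge0$,
$$\mathbb E\min\Big\{1,\sum_i\omega_i\mathbf 1\{\xi_i>-\log t\}\Big\}\le\mathbb E\min\Big\{1,\sum_i\omega_iN_i\Big\}+\eta .$$
Here, given $(a_i)$, the $N_i$ are independent Poisson variables with means $ta_i$.

The same $a_i$ serve for every $t$. The privacy converse needs this.

**Corollary 4.2 (Partial coverings).**

(i) Any $M$ caps of measure $p$ on $\mathbb S^{d-1}$ cover measure at most $1-e^{-Mp}+o(1)$ as $d,M\to\infty$, uniformly in $p$ and in the centers.

(ii) There is a sequence $\delta_d\to0$ such that any periodic arrangement of equal balls in $\mathbb R^d$ with density $\lambda$ covers at most a fraction $1-e^{-\lambda}+\delta_d$ of space.

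Random centers show that both bounds are sharp. The proofs are in Appendix B.

## 5 Consequences for Channel Coding and High-Resolution Quantization

Consider $M$ equiprobable codewords of norm $\sqrt{dP}$ in $\mathbb R^d$, observed in standard Gaussian noise. Let $P_{\rm opt}(M)$ be the least average error probability. Let $P_{\rm rand}(M)$ be the mean error probability of independent uniform codewords under maximum-likelihood decoding. The function
$$\chi(s)=\frac{\sqrt P\,\big(s\sqrt P+\sqrt{s^2P+4}\big)(1-s^2)}{2s}$$
is decreasing on $(0,1)$. Shannon's critical rate is $R_c=-\frac12\log(1-s_c^2)$, where $\chi(s_c)=2$.

**Theorem 5.1 (Optimality of Shannon's random code).** Fix $P>0$ and $\eta\in(0,1)$. For all large $d$ and all $M\ge e^{d(R_c+\eta)}$,
$$P_{\rm rand}\big(\lfloor(1-\eta)M\rfloor\big)\le P_{\rm opt}(M)\le P_{\rm rand}(M).$$
Consequently $P_{\rm opt}/P_{\rm rand}\to1$ at every rate above $R_c$. At any fixed error probability, random codes attain the optimal $\log M$ up to $o(1)$.

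Next, let $U$ be uniform on $[0,1]^d$. Zador's constant is
$$G_d=\frac1d\lim_{M\to\infty}M^{2/d}\inf_{c_1,\dots,c_M}\mathbb E\min_i\|U-c_i\|^2 .$$
With $\kappa_d$ the volume of the unit ball, Zador [12] proved
$$\frac d{d+2}\le d\,\kappa_d^{2/d}G_d\le\Gamma\Big(1+\frac2d\Big).$$
The two sides differ by $(2-2\gamma+o(1))/d$.

**Theorem 5.2 (Zador's constant).** We have $d\,\kappa_d^{2/d}G_d=\Gamma(1+2/d)-o(1/d)$. Equivalently,
$$2\pi e\,G_d=1+\frac{\log(\pi d)-2\gamma+o(1)}d .$$

Both theorems are proved in Appendix D.

**Conclusion and Limitations.** In high dimension, structure in a codebook can save computation, but it cannot save more than a small fraction of a bit per vector. We have not found the exact threshold when $\theta$ lies between the intervals $I_k$ and $V$ is bounded away from zero. Our error terms are not quantified, so the results say nothing sharp about a fixed small bit budget. The matching mechanisms use shared randomness and examine all $M$ codewords, which takes polynomial time only when $b=O(\log d)$.

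## Appendix A. Proofs for the Preliminaries

**Proof of Proposition 2.2.** Given a channel, let $c_y=\mathbb E[x\mid Y=y]$ and $C=\mathbb E\|c_Y\|^2$. Apply the channel to $Ox$, where $O$ is a shared Haar rotation, and output $O^\top c_Y/C$. By symmetry this is unbiased, with variance $1/C-1$ at every input. Averaging $n$ independent copies gives both upper bounds.

For the lower bounds, let $x_1,\dots,x_n$ be independent and uniform, with average $\bar x$. Let $\Pi$ be the transcript, including the public and server randomness, and put $c_i=\mathbb E[x_i\mid\Pi]$. The probability of a transcript is a product of one factor per client. Hence the inputs are independent given $\Pi$, and $\mathbb E\langle c_i,c_j\rangle=\mathbb E\langle x_i,x_j\rangle=0$ for $i\ne j$.

Fix all inputs and coins other than those of client $i$. The transcript then takes at most $M$ values. Its likelihood ratio between two inputs is the ratio of client $i$'s factors, which is at most $e^\epsilon$. By conditional Jensen, $\mathbb E\|c_i\|^2\le C^*$. For an unbiased estimate $\hat x$,
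$$\frac1n=\mathbb E\langle\hat x,\bar x\rangle=\mathbb E\Big\langle\hat x,\frac1n\sum_ic_i\Big\rangle\le\Big(\frac{C^*}n\,\mathbb E\|\hat x\|^2\Big)^{1/2}.$$
Thus $\mathbb E\|\hat x-\bar x\|^2=\mathbb E\|\hat x\|^2-1/n\ge(1/C^*-1)/n$. ∎

**Proof of Lemma 2.3.** The density of $\langle x,v\rangle$ is $f(y)=c_d(1-y^2)^{(d-3)/2}$, with $c_d\sim\sqrt{d/2\pi}$. Since $s^2/\Lambda=(1-s^2)/d$, the density of $\xi$ is
$$\frac{sf(s)}\Lambda\Big(1-\frac{2z+z^2/\Lambda}d\Big)_+^{(d-3)/2}.$$
The last factor tends to $e^{-z}$ locally uniformly. It is at most $e^{-z/2}$ for $z\ge0$ and $d\ge6$, and at least $1$ on $[-\Lambda,0]$. Integrating over $z>0$ gives $p\sim sf(s)/\Lambda$, and all claims follow. ∎

## Appendix B. Proofs for Poisson Domination

### B.1 Inserting independent noise

**Lemma B.1.** Let $G$ be a centered Gaussian vector with unit variances and arbitrary correlations. Let $Z$ be an independent standard Gaussian vector. For thresholds $u_i\ge1$ and weights $\omega_i\ge0$, put
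$$F(y)=\min\Big\{1,\sum_i\omega_i\mathbf 1\{y_i>u_i\}\Big\},\qquad L=\sum_i\Phi(-u_i).$$
For $0<\delta\le1/2$,
$$\mathbb EF(G)\le\mathbb EF\big(\sqrt{1-\delta}\,G+\sqrt\delta\,Z\big)+2\delta L^2 .$$

**Proof.** Let $r_{ij}=\mathbb EG_iG_j$ and $Y^z=\sqrt z\,G+\sqrt{1-z}\,Z$. The function $\mathbb EF(Y^z)$ is continuous on $[0,1]$, and $Y^z$ is nondegenerate for $z<1$. The derivative of a Gaussian density in its $(i,j)$ covariance equals its mixed derivative in $y_i,y_j$. This gives Plackett's identity
$$\frac d{dz}\mathbb EF(Y^z)=\sum_{i<j}r_{ij}\,\varphi_2(u_i,u_j;zr_{ij})\,\mathbb E\big[\Delta_i\Delta_jF\mid Y_i^z=u_i,\,Y_j^z=u_j\big].$$
Here $\varphi_2(\cdot,\cdot\,;\rho)$ is the bivariate normal density with correlation $\rho$, and $\Delta_i$ is the change when the $i$th indicator is switched from $0$ to $1$.

By concavity of $\min\{1,\cdot\}$, we have $-1\le\Delta_i\Delta_jF\le0$. Only pairs with $r_{ij}<0$ can therefore contribute positively. For $\rho<0$, $u,u'\ge1$ and $w=\rho^2/(1-\rho^2)$,
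$$\frac{\varphi_2(u,u';\rho)}{\varphi(u)\varphi(u')}\le\sqrt{1+w}\;e^{-w(u^2+u'^2)/2}\,e^{-|\rho|uu'}\le e^{-|\rho|uu'}.$$
Use $re^{-cr}\le1/(ec)$, and $\varphi(u)/u\le2\Phi(-u)$ for $u\ge1$. Each pair then contributes at most
$$\frac{\varphi(u_i)\varphi(u_j)}{e\,z\,u_iu_j}\le\frac4{ez}\Phi(-u_i)\Phi(-u_j).$$
For $z\ge1/2$ the derivative is thus at most $(4/e)L^2\le 2L^2$. Integrate over $[1-\delta,1]$. ∎

### B.2 Proof of Theorem 4.1

Fix a large parameter $\tau$, and put $\ell=\log t$. We write $o(1)$ for errors that vanish as $d,\Lambda\to\infty$ with $\tau$ fixed. We write $e(\tau)$ for errors, independent of $d$ and $\Lambda$, that vanish as $\tau\to\infty$. All errors are uniform in the codebook, the weights and $t\in[1/T,T]$.

For $\nu>0$ define
$$h_\nu(y)=e^{-y}\,\Phi(y/\nu-\nu/2).$$
This is the density of $\mathcal E-\nu^2/2+\nu Z_0$, where $\mathcal E$ is standard exponential and $Z_0$ is an independent standard normal.

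**Step 1: A Gaussian displacement.** Let $x'$ be uniform, let $g$ be a standard Gaussian vector in $x'^\perp$, and set
$$x=\frac{x'+\sigma g}{\sqrt{1+\sigma^2\|g\|^2}},\qquad \sigma^2=\frac{\tau^2}{d\Lambda}.$$
The construction commutes with rotations, so $x$ is uniform. Let $\xi_i'$ be the scores at $x'$, and let $I=\{i:-\tau^2\le\xi_i'\le0\}$. For $i\in I$ put
$$G_i=\frac{\langle g,v_i\rangle}{\sqrt{1-\langle x',v_i\rangle^2}} .$$
Given $x'$, these variables are jointly Gaussian with mean zero and unit variance.

For $i\in I$ we have $1-\langle x',v_i\rangle^2=(1-s^2)(1+o(1))$. Also $\sigma\sqrt{1-s^2}=\tau s/\Lambda$, and $\Lambda\sigma^2\|g\|^2\to\tau^2$ in probability. Expanding $\langle x,v_i\rangle$ gives
$$\xi_i=\xi_i'-\frac{\tau^2}2+\tau G_i+o_P(1),\tag{3}$$
conditionally on $x'$ and uniformly over those $x'$ for which $i\in I$.

Let $E_i=\{\xi_i>-\ell\}$, and let
$$E_i'=\{i\in I,\ G_i>u_i\},\qquad u_i=\frac\tau2-\frac{\xi_i'+\ell}\tau .$$
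For large $\tau$, we have $u_i\ge1$ whenever $i\in I$. Lemma 2.3 gives $\Pr(E_i)=(t+o(1))p$ and
$$\frac{\Pr(E_i')}p=t\int_{-\tau^2}^0h_\tau(y+\ell)\,dy+o(1)=t-e(\tau)+o(1).$$
For fixed $\tau$ we have $\Pr(i\in I)=O(p)$, so (3) gives $\Pr(E_i'\setminus E_i)=o(p)$. Therefore
$$\Pr(E_i\setminus E_i')=\Pr(E_i)-\Pr(E_i')+\Pr(E_i'\setminus E_i)\le(e(\tau)+o(1))p .$$
Since $Mp\le K$, replacing every $E_i$ by $E_i'$ decreases the left side of the theorem by at most $e(\tau)+o(1)$.

**Step 2: Independent noise.** Apply Lemma B.1 conditionally on $x'$, with $\delta=1/\tau$. This replaces $E_i'$ by
$$E_i''=\{i\in I,\ \sqrt{1-\delta}\,G_i+\sqrt\delta\,Z_i>u_i\}.$$
Here $L=\sum_i\Pr(E_i'\mid x')$ has mean at most $KT+o(1)$. Since $0\le F\le1$, the cost of the replacement is at most
$$\mathbb E\min\{1,2\delta L^2\}\le\sqrt{2\delta}\;\mathbb EL\le e(\tau)+o(1).$$

**Step 3: Poisson approximation.** Put $\nu=\sqrt\tau$ and
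$$y_i=\xi_i'-\frac{\tau^2-\nu^2}2+\sqrt{\tau^2-\nu^2}\;G_i .$$
Given $(x',g)$, the events $E_i''$ are independent, with probabilities
$$\pi_i(t)=\mathbf 1\{i\in I\}\,\Phi\Big(\frac{y_i+\ell}\nu-\frac\nu2\Big).$$
Convolution with a normal law of mean $-w/2$ and variance $w$ preserves the function $e^{-y}$. By Lemma 2.3, the law of $y_i$ restricted to $\{i\in I\}$ therefore has density at most $(1+o(1))pe^{-y}$ on the whole line.

Set $a_i=\pi_i(1)$, which depends on neither $t$ nor the weights. Up to factors $1+o(1)$, we obtain $\mathbb Ea_i\le p$ and
$$\mathbb E|\pi_i(t)-ta_i|\le pt\int|h_\nu(y+\ell)-h_\nu(y)|\,dy\le\frac{pt|\ell|}\nu,$$
$$\mathbb E\pi_i(t)^2\le pt\int h_\nu(y)\Phi\Big(\frac y\nu-\frac\nu2\Big)dy=pt\Pr\big(\mathcal E+\sqrt2\,\nu Z_0\ge\nu^2\big).$$
The first bound uses that $h_\nu$ is a convolution with a normal density of variance $\nu^2$. Both right sides are $p\,e(\tau)$.

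A Bernoulli variable of mean $\pi$ and a Poisson variable of mean $ta$ can be coupled to differ with probability at most $\pi^2+|\pi-ta|$. Summing over $i$, we may replace the indicators of $E_i''$ by the $N_i$ at cost $e(\tau)+o(1)$. Dividing all $a_i$ by a factor $1+o(1)$ ensures $\mathbb Ea_i\le p$, at a further cost $o(1)$. Choose $\tau$ large, and then $d$ and $\Lambda$ large. ∎

### B.3 Proof of Corollary 4.2

(i) Fix $\eta>0$ and $K>1$ with $e^{-K}\le\eta$. If $Mp>K$, the bound holds trivially with error $\eta$. Otherwise $p\le K/M\to0$, so $\Lambda\to\infty$. Apply Theorem 4.1 with $t=1$ and all $\omega_i=1$. By Jensen's inequality, the covered measure is at most
$$1-\mathbb Ee^{-\sum_ia_i}+\eta\le1-e^{-Mp}+\eta .$$

(ii) Fix $d$ and a periodic arrangement of unit balls with density $\lambda$ and covered fraction $f$. Given $\eta>0$, fill all but $\eta$ of $\mathbb S^d$ by finitely many disjoint small caps, each $(1+\eta)$-bi-Lipschitz to a Euclidean ball. Scale the arrangement by a factor $r$, transfer its centers to each patch, and surround them by caps of geodesic radius $(1+\eta)r$.

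Let $r\to0$ and then $\eta\to0$. The number of caps tends to infinity, their total measure tends to $\lambda$, and the measure they cover is at least $f-o(1)$. Hence $f-(1-e^{-\lambda})$ is at most the upper limit, as $M\to\infty$, of the error in (i) on $\mathbb S^d$. That upper limit tends to zero with $d$. ∎

## Appendix C. Proofs for the Trade-off

### C.1 The Poisson value

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process $N(\cdot)$, so that $\mathbb E\log\Gamma_n=\psi(n)$. For $A\ge0$, $a\ge0$ and $\omega\in[0,1]$, define
$$J_A(a,\omega)=-A+\int_0^{e^A}\mathbb E\min\{1,\omega N(ta)\}\,\frac{dt}t .$$
This function is continuous in $(a,\omega)$, concave and nondecreasing in $a$, and nonincreasing in $A$. It is at most $1+\log(1+a)$, and it equals $-A$ if $a\omega=0$.

For $a\omega>0$, let $c_n(\omega)=\min\{1,n\omega\}-\min\{1,(n-1)\omega\}$. These numbers sum to one, and
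$$J_A(a,\omega)=\sum_nc_n(\omega)\,\mathbb E\max\Big\{\log\frac a{\Gamma_n},-A\Big\}.$$
As $A\to\infty$, this decreases to
$$\log a+j(\omega),\qquad j(\omega)=-\sum_nc_n(\omega)\psi(n).\tag{4}$$
The function $j$ is linear on each interval $[\frac1{k+1},\frac1k]$, and $j(1/k)=1-\psi(k+1)$.

We will use the following fact twice. If continuous functions on a compact set decrease pointwise, then their maxima converge to the supremum of the limit.

### C.2 Proof of Theorem 3.1(ii)

Take any $\epsilon$-LDP channel. Write $\mathbb E[x\mid Y=y]=s(1+\zeta_y/\Lambda)v_y$, with $v_y$ a unit vector and $\zeta_y\ge-\Lambda$. Let $\xi_y$ be the score of $v_y$, so that $\zeta_y=\mathbb E[\xi_y\mid Y=y]$. Put $C=\mathbb E\|\mathbb E[x\mid Y]\|^2$. All errors below are uniform over channels.

**Step 1: Linearization.** Fix $A>0$. The function $\zeta+\zeta^2/(2\Lambda)$ is increasing for $\zeta\ge-\Lambda$. By Jensen's inequality and Lemma 2.3, $\mathbb E(\zeta_Y)_+^2\le\sum_y\mathbb E(\xi_y)_+^2=O(1)$. Hence
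$$\frac\Lambda2\Big(\frac C{s^2}-1\Big)=\mathbb E\Big[\zeta_Y+\frac{\zeta_Y^2}{2\Lambda}\Big]\le\mathbb E\max\{\zeta_Y,-A\}+o(1).$$
With $S=\{y:\zeta_y\ge-A\}$,
$$\mathbb E\max\{\zeta_Y,-A\}=-A+\sum_{y\in S}\mathbb E\big[(\xi_y+A)\,Q(y|x)\big].\tag{5}$$

**Step 2: The cost of privacy.** Let $q_y=\inf_xQ(y|x)$. For $y\in S$ put $\omega_y=\min\{1,(e^\epsilon-1)q_y\}$, read as $1$ if $\epsilon=\infty$. Put $\omega_y=0$ for $y\notin S$, and let $\bar\omega=\frac1M\sum_y\omega_y$. Then
$$0\le Q(y|x)-q_y\le\omega_y\quad(y\in S),\qquad \sum_y\big(Q(y|x)-q_y\big)\le1 .$$
Split $Q=q_y+(Q-q_y)$ in (5). Since $\mathbb E\xi_y=-\Lambda$, the first part contributes
$$-(\Lambda-A)\sum_{y\in S}q_y\le-\theta\bar\omega+o(1).$$
For the second part, use $(\xi+A)_+=\int_0^{e^A}\mathbf 1\{\xi>-\log t\}\,dt/t$. It follows that (5) is at most
$$-A+\int_0^{e^A}\mathbb E\min\Big\{1,\sum_y\omega_y\mathbf 1\{\xi_y>-\log t\}\Big\}\frac{dt}t-\theta\bar\omega+o(1).\tag{6}$$

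**Step 3: Poisson domination.** By Lemma 2.3, the range $t<1/T$ contributes $O(T^{-1/2})$ to (6). Apply Theorem 4.1 to the remaining range, with $T\to\infty$ and $\eta\log T\to0$ slowly enough.

Let $a=\sum_ya_y$ and $\omega=\sum_ya_y\omega_y/a$, with $\omega=0$ if $a=0$. Given $(a_y)$, the sum $\sum_y\omega_yN_y$ consists of $N(ta)$ independent terms of mean $\omega$. Apply Jensen's inequality given the number of terms. Then (6) is at most
$$\mathbb EJ_A(a,\omega)-\theta\bar\omega+o(1),\qquad\text{where}\quad \mathbb Ea\le Mp,\quad\mathbb E[a\omega]\le Mp\,\bar\omega.\tag{7}$$

**Step 4: Optimization.** For any $\mu>0$, the two constraints show that (7) is at most
$$\mu+\max_{a\ge0,\ 0\le\omega\le1}\Big\{J_A(a,\omega)-\frac{(\mu+\theta\omega)a}\lambda\Big\}+o(1).$$
The maximum is attained in a compact set independent of $A$. By (4), as $A\to\infty$ it tends to
$$\sup_{0<\omega\le1}\big\{\log\lambda-1-\log(\mu+\theta\omega)+j(\omega)\big\}.$$
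This expression is convex in $\omega$ on each $[\frac1{k+1},\frac1k]$, so only the points $\omega=1/k$ matter. Optimizing over $\mu$ gives
$$\limsup\frac\Lambda2\Big(\frac{C^*}{s^2}-1\Big)\le\log\lambda-B^-(\theta).$$
If the right side is negative, then eventually $C^*<s^2=1/(1+V)$. Proposition 2.2 gives $V^*>V$. ∎

### C.3 Proof of Theorem 3.4(i)

Algorithm 1 has variance at most $V$ exactly when $\mathbb E\xi_Y=\Lambda(m/s-1)\ge0$. Condition on the codebook and take $x$ uniform. Then $\mathbb E\xi_Y$ equals the right side of (5) with $S=[M]$.

With equal weights there is a common $q$ such that every $Q(y|x)$ lies in $[q,e^\epsilon q]$. Run Steps 2 and 3 with $q_y=q$. They give (7) with the deterministic value $\omega=\bar\omega$. By concavity in $a$,
$$\mathbb E\xi_Y\le\max_{0\le\omega\le1}\{J_A(\lambda,\omega)-\theta\omega\}+o(1).$$
As $A\to\infty$, the maximum tends to $\log\lambda-B^+(\theta)$, which is negative. ∎

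### C.4 Achievability

By the Haar rotation, we may take $x$ uniform and the codebook unrotated. Let $Z=\sqrt d\,x_1$, which is asymptotically standard normal. In each construction below, the pairs $(v_y,\omega_y)$ are i.i.d., with $\omega_y\in\{\frac1k,\frac1{k+1}\}$ for a fixed $k$. We will verify two properties.

**(a)** Given $Z$, the scores converge to a Poisson process of intensity $a(Z)e^{-z}dz$. The weights become independent marks with mean $\omega(Z)$.

**(b)** The negative part of the $(k+1)$st largest score is uniformly integrable.

Assume these. With $q=W/(W+e^\epsilon-1)$,
$$\mathbb E\xi_Y=\mathbb E\Big[(1-q)\sum_yf_y\xi_y\Big]-\Lambda\,\mathbb Eq .$$
Here $q\to0$ uniformly and $\Lambda\,\mathbb Eq\to\theta\,\mathbb E\omega_1$. The best $k$ codewords receive their full weights, and the next one receives the remainder. In the limit, the $n$th largest score is $\log(a/\Gamma_n)$, and it receives mean mass $c_n(\omega)$ independently of the scores. Fatou's lemma and (b) give
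$$\liminf\mathbb E\xi_Y\ge\mathbb E\big[\log a(Z)+j(\omega(Z))\big]-\theta\,\mathbb E\omega_1 .\tag{8}$$
When the right side is positive, the variance is eventually below $V$.

Property (b) holds whenever the density of $v_y$, relative to the uniform measure, lies between two positive constants. To see this, condition on $x$ and let $\xi_*$ be the $(k+1)$st largest score. For $0\le z\le\Lambda$, Lemma 2.3 gives $\Pr(\xi_1>-z)\ge cpz$. Hence $\Pr(\xi_*<-z)\le Ce^{-c'z}$ in this range, and also $\Lambda=O(1/p)=O(M)$. Each score is below $-\Lambda$ with probability at most $1-c$. So for $z>\Lambda$,
$$\Pr(\xi_*<-z)\le M^k(1-c)^{M-k-1}\Pr(\xi_1<-z).$$
Finally, $\int_\Lambda^\infty\Pr(\xi_1<-z)\,dz=O\big(\Lambda/(s\sqrt d)\big)=O(M)$, so this range contributes $o(1)$.

**Proof of Theorem 3.1(i).** Use uniform codewords and weights $1/k$. Lemma 2.3 gives (a) with $a=\lambda$. The right side of (8) is $\log\lambda+1-\psi(k+1)-\theta/k$. Choose the best $k$. ∎

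**Proof of Lemma 3.2.** Write $z_k=\mu+\theta/k$. The inequality $\log z\le z-1$ gives $B^-\le B^+$. If $k$ attains the inner minimum in (2) for a given $\mu$, then
$$B^+(\theta)-B^-(\theta)\le z_k-1-\log z_k .\tag{9}$$
For $\theta=0$, take $\mu=k=1$. Now let $\theta>0$. The term with index $k+1$ is at least the term with index $k$ exactly when $\mu\ge\theta\rho_k$, where
$$\rho_k=\frac{(1-u)^{-1}-e^u}u\cdot\frac{u^2}{e^u-1},\qquad u=\frac1{k+1}.$$
Both factors are positive and increasing on $(0,\frac12]$, so $\rho_k$ decreases in $k$. With $\rho_0=\infty$, the index $k$ is thus a minimizer for $\theta\rho_k\le\mu\le\theta\rho_{k-1}$.

Write $I_k=[l_k,r_k]$. Direct calculation gives $\rho_k+1/k=1/r_k$ and $\rho_{k-1}+1/k=1/l_k$. As $\mu$ runs over the range above, $z_k$ therefore runs over $[\theta/r_k,\theta/l_k]$. If $\theta\in I_k$, we can take $z_k=1$ in (9).

In general, $r_k\to\infty$ and $l_{k+1}/r_k=e^{1/(k+1)}\le e^{1/2}$. So we can always arrange $|\log z_k|\le1/4$, and (9) gives the stated bound. ∎

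**Proof of Theorem 3.1(iii).** By part (i) and Lemma 3.2, we may assume $r_k<\theta<l_{k+1}$. Take $\mu=\theta\rho_k$. Both $k$ and $k+1$ are then minimizers, and $z_k>1>z_{k+1}$. Choose $\alpha\in(0,1)$ with
$$\frac\alpha{z_k}+\frac{1-\alpha}{z_{k+1}}=1 .$$
Let $R$ be the cap of measure $\alpha$ centered at $e_1$. Draw codewords with density $1/z_k$ on $R$ and $1/z_{k+1}$ off $R$. Give them weight $1/k$ on $R$ and $1/(k+1)$ off $R$.

A uniform codeword conditioned on a bounded score has the form $yx+\sqrt{1-y^2}\,w$. Here $w$ is a uniform unit vector in $x^\perp$, and $y\to1$ because $V\to0$. Its first coordinate is $(Z+o_P(1))/\sqrt d$, so with probability $1-o(1)$ it lies on the same side of the boundary of $R$ as $x$.

Thus (a) holds. With probability $\alpha$ we have $(a,\omega)=(\lambda/z_k,\,1/k)$, and otherwise $(a,\omega)=(\lambda/z_{k+1},\,1/(k+1))$. Also $\theta\,\mathbb E\omega_1=1-\mu$. The right side of (8) equals
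$$\log\lambda-\big(\psi(k+1)+\log z_k-\mu\big)\ge\log\lambda-B^-(\theta).\qquad∎$$

**Proof of Theorem 3.4(ii).** Here $s\to0$. Fix a small $\eta>0$. Each codeword independently receives $(\omega_y,\eta_y)=(1,-3\eta)$ or $(\frac12,5\eta)$, with equal probability. Set
$$v_y=\sqrt{1-\eta_y^2/\Lambda}\;v_y'+\frac{\eta_y}{\sqrt\Lambda}\,e_1,$$
where $v_y'$ is a uniform unit vector in $e_1^\perp$.

Write $x=x_1e_1+\sqrt{1-x_1^2}\,x'$ and $\xi_y'=\Lambda(\langle x',v_y'\rangle/s-1)$. Since $s\to0$, Lemma 2.3 in dimension $d-1$ shows that the $\xi_y'$ converge to a Poisson process of intensity $\lambda e^{-z}dz$. They are independent of $Z$ and satisfy (b). With $\beta_y=\sqrt{(1-x_1^2)(1-\eta_y^2/\Lambda)}$,
$$\xi_y=\beta_y\xi_y'-\Lambda(1-\beta_y)+\frac{\eta_yZ}{\sqrt{1-s^2}} .$$
The last two terms depend only on $Z$ and the class of $y$. They are bounded in $L^2$, and their sum tends to $\eta_yZ-\eta_y^2/2$ because $\Lambda/d\to0$. Hence (a) and (b) hold with $k=1$.

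To identify the limit, put
$$X_1=e^{-3\eta Z-9\eta^2/2},\quad X_2=e^{5\eta Z-25\eta^2/2},\quad S=\frac{X_1+X_2}2-1,\quad D=\frac{X_1-X_2}2 .$$
Then $a=\lambda(1+S)$ and $\omega=\frac34+\frac D{4(1+S)}$. We have $j(\omega)=\gamma-1+\omega$ on $[\frac12,1]$, $\mathbb E\omega_1=\frac34$ and $B^+(1)=1-\gamma$. So the right side of (8) is
$$\log\lambda-B^+(1)+\mathbb E\Big[\log(1+S)+\frac D{4(1+S)}\Big].$$
Now $\mathbb ES=\mathbb ED=0$, and to first order $S=\eta Z$ and $D=-4\eta Z$. The last expectation is therefore
$$-\tfrac12\mathbb ES^2-\tfrac14\mathbb E[DS]+O(\eta^3)=\tfrac12\eta^2+O(\eta^3).$$
For a small absolute $\eta$, this is a positive constant $c_0$. ∎

## Appendix D. Proofs for Channel Coding and Zador's Constant

**Proof of Theorem 5.1.** When $\sqrt{dP}\,v$ is sent, the direction $x$ of the output has density $L(\langle x,v\rangle)$ relative to the uniform measure, where
$$L(s)\propto\int_0^\infty r^{d-1}e^{-r^2/2+rs\sqrt{dP}}\,dr .$$
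The function $L$ is increasing, and the optimal decoder maximizes $\langle x,v_i\rangle$.

Regard $dL$ as a measure on $[-1,1]$, with an atom of mass $L(-1)$ at $-1$. Let $\lambda_s$ be the total measure of the $M$ caps $\{\langle x,v_i\rangle\ge s\}$, and let $U_s$ be the measure of their union. The error probability $P_e$ of the code satisfies
$$MP_e=\mathbb E\Big[\sum_iL(\langle x,v_i\rangle)-\max_iL(\langle x,v_i\rangle)\Big]=\int(\lambda_s-U_s)\,dL(s).$$

Put $g(\lambda)=\lambda-1+e^{-\lambda}$ and $M'=\lfloor(1-\eta)M\rfloor$. Apply the same identity to $M'$ random codewords. Since $(1-p)^{M'}\le e^{-M'p}$ and $g(\lambda)/\lambda$ is increasing,
$$MP_{\rm rand}(M')\le\int\frac{g((1-\eta)\lambda_s)}{1-\eta}\,dL(s).$$
The function $H(\lambda)=g(\lambda)-g((1-\eta)\lambda)/(1-\eta)$ is positive and increasing for $\lambda>0$. Corollary 4.2 gives $\lambda_s-U_s\ge g(\lambda_s)-o(1)$, uniformly in $s$.

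Define $s_1$ by $\lambda_{s_1}=1$, and fix $\zeta\in(0,1)$. For large $d$, the difference of the two integrands is at least $H(1)/2$ where $\lambda_s\ge1$. It is nonnegative where $\zeta\le\lambda_s<1$, and at least $-\lambda_s^2/2$ elsewhere. Thus
$$M\big(P_e-P_{\rm rand}(M')\big)\ge\frac{H(1)}2L(s_1)-\int_{\lambda_s<\zeta}\frac{\lambda_s^2}2\,dL(s).\tag{10}$$

It remains to bound the growth of $L$. Let $r$ have density proportional to the integrand defining $L(s)$. Integration by parts gives $\mathbb Er^2=d+s\sqrt{dP}\,\mathbb Er$. Since $(\mathbb Er)^2\le\mathbb Er^2$, for $s>0$ we get
$$(\log L)'(s)=\sqrt{dP}\,\mathbb Er\le\chi(s)\frac{ds}{1-s^2}.$$
Log-concavity of $(1-s^2)^{(d-3)/2}$ gives
$$-(\log\lambda_s)'\ge\frac{(d-3)s}{1-s^2}.$$
By Lemma 2.3, the hypothesis on $M$ keeps $s_1$ above $s_c$ by a positive constant. So there is $c>0$, depending only on $P$ and $\eta$, with
$$(\log L)'\le-(2-c)(\log\lambda_s)'\qquad\text{on }[s_1,1).$$
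On that interval $L(s)\le L(s_1)\lambda_s^{c-2}$. The integral in (10) is therefore at most $L(s_1)\int_0^\zeta\lambda^{c-1}d\lambda=L(s_1)\zeta^c/c$. For small $\zeta$ the right side of (10) is positive, which proves the lower bound. The upper bound is immediate.

Finally, $P_{\rm rand}(M)=\mathbb E[1-(1-\pi)^{M-1}]$, where $\pi$ is the conditional probability that one random codeword beats the transmitted one. This is concave in $M$ and vanishes at $M=1$. Hence $P_{\rm rand}(M')\ge\frac{M'-1}{M-1}P_{\rm rand}(M)$, and letting $\eta\to0$ gives $P_{\rm opt}/P_{\rm rand}\to1$. At a fixed error probability the optimal rate tends to capacity, which exceeds $R_c$, so the first assertion applies there too. ∎

**Proof of Theorem 5.2.** Extend a codebook of $M$ points periodically by $\mathbb Z^d$. This can only decrease the distance $R$ from $U$ to the codebook. Let $X=M\kappa_dR^d$. Corollary 4.2(ii) and the union bound give
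$$\Pr(X>\lambda)\ge\max\{e^{-\lambda}-\delta_d,\ 1-\lambda,\ 0\}\ge e^{-\lambda}-\min\{\delta_d,\ \lambda^2/2,\ e^{-\lambda}\}.$$
Therefore
$$(M\kappa_d)^{2/d}\,\mathbb ER^2=\mathbb EX^{2/d}\ge\Gamma\Big(1+\frac2d\Big)-\frac2d\int_0^\infty\min\{\delta_d,\lambda^2/2,e^{-\lambda}\}\,\lambda^{2/d-1}\,d\lambda .$$
The last integral tends to zero by dominated convergence. Together with Zador's upper bound, this proves the first formula. The second follows from Stirling's formula and $\Gamma(1+2/d)=1-2\gamma/d+O(d^{-2})$. ∎
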